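# Locally correct confidence intervals for a binomial proportion: a sharp lower bound on expected length at each value of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garthwaite, Moustafa and Elfadaly introduced locally correct confidence intervals for a binomial proportion $p$. For sample sizes up to 200 they showed that their optimal locally correct (OLC) method minimises expected length *averaged over $p$*. We ask how much shorter a locally correct interval can be at a *single* value of $p$, even if it is designed for that value.

Fix a tail level $\alpha<1/2$ with upper normal quantile $z$, and consider sample sizes $n$ at which the OLC method exists (all $n$, we show, if $\alpha\le0.05$). For fixed $0<p<1$, no locally correct estimator improves on the OLC expected length by more than
$$\exp\Big\{-\tfrac43z\sqrt n\,\arcsin\sqrt{\min(p,1-p)}+O(\log n)\Big\}.$$
For all $\alpha$ outside a discrete set, an improvement of this size is achieved. It comes from one estimator, whose expected length is within $Cn^{-1}e^{-cnp(1-p)}$ of the minimum at every $p$. The Clopper–Pearson and mid-$p$ methods exceed the minimum by amounts of order $n^{-1}$ and $n^{-3/2}$.

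## 1. Introduction

Methods of interval estimation for a binomial proportion are usually compared by plotting expected length against $p$. The curves often cross. Brown et al. (2002), Cai (2005) and Thulin (2014) give expansions, to order $n^{-3/2}$, that show where one named method is shorter than another. Among equal-tail intervals with ordered limits and guaranteed coverage, the question has a clean answer: the Clopper–Pearson limits are best for every outcome, and hence for every $p$ (Buehler, 1957; Wang, 2006).

Garthwaite et al. (2021) relax guaranteed coverage. They require only that one-sided coverage reach the nominal level on average between each two consecutive limits, and they call the resulting intervals *locally correct confidence* (LCC) intervals. Their OLC method meets all these constraints with equality. By a computer-assisted proof, covering $n\le200$ and $0.0001<\alpha<0.27$, they show that it has the smallest expected length averaged uniformly over $p$.

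This is a weaker kind of optimality than that of the Clopper–Pearson method. In the LCC class, making one limit more conservative allows the next to be less conservative, so length can be moved between outcomes. A user who cares about $p$ near $0.3$ might hope to gain there by accepting longer intervals elsewhere. We know of no earlier bound on this gain.

In this paper we show that the gain is smaller than every power of $1/n$, and we find its exact exponent for all but a discrete set of levels. What gain there is comes from an alternation in the OLC limits, which can be seen in the published tables. For $n=30$ and 95% confidence, the first few second differences of the lower limits in Table A1 of Garthwaite et al. (2021) are, in units of $10^{-4}$,
$$101,\ 23,\ 43,\ 10,\ 25,\ 7,\ 16,\ 7 .$$
The alternation starts at the edge of the sample space and dies away slowly. Removing it gives an estimator that is shortest at every interior $p$, up to an exponentially small error.

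The OLC recursion turns out to be a slowly varying map with slope near $-1$. Such maps are studied in work on delayed period doubling (Baesens, 1991; Fruchard and Schäfke, 2003). We borrow from that field the idea of a smooth solution with exponentially small error, and from Neishtadt (1984) the device of iterating on shrinking complex domains. We apply the device both to the limits and to the Lagrange multipliers of the length problem.

Section 2 gives definitions and Section 3 states the main results. Section 4 treats the Clopper–Pearson and mid-$p$ methods. Section 5 shows that the lower bound fails if limits may be tied, and Section 6 has concluding comments. Proofs are in the supplementary material that follows the references. None relies on computation by machine.

## 2. Locally correct intervals and their regret

Let $X\sim\text{bin}(n,p)$ and $0<\alpha<1/2$. Suppose an estimator has lower limits $0=l_0<l_1<\dots<l_n<1$. When $l_j<p\le l_{j+1}$, the interval $(l_X,1)$ misses $p$ exactly when $X>j$.

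*Definition 1* (Garthwaite et al., 2021). The lower limits are *locally correct* if
$$\frac1{l_{j+1}-l_j}\int_{l_j}^{l_{j+1}}P(X>j\mid p)\,dp\le\alpha,\qquad j=0,\dots,n-1. \tag{1}$$
Upper limits $u_0<\dots<u_n$ are locally correct if the numbers $1-u_{n-j}$ are locally correct lower limits. An *LCC estimator* with confidence level $1-2\alpha$ has locally correct lower and upper limits.

The OLC method has equality in (1) for every $j$ and puts $u_j=1-l_{n-j}$. We say that it *exists* if these equations have a strictly increasing solution with $l_n<1$.

*Definition 2.* The expected length of an estimator is $L(p)=E(u_X-l_X\mid p)$. Let $L_{\min}(p)$ be its infimum over all LCC estimators with the given $n$ and $\alpha$. The *regret* of an estimator is
$$R(p)=L(p)-L_{\min}(p).$$

The infimum is taken separately at each $p$, so the competitor may be tailored to the true value. Throughout we write
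$$z=\Phi^{-1}(1-\alpha),\qquad v=np(1-p),\qquad \Theta_n(p)=\tfrac43z\sqrt n\,\arcsin\sqrt{\min(p,1-p)} .$$
For fixed $\alpha$, $\Theta_n(p)$ lies between two constant multiples of $\sqrt v$.

## 3. A lower bound and a new interval estimator

The first proposition ensures that our results apply to every sample size at two-sided confidence levels of 90% or more.

**Proposition 1.** If $0<\alpha\le0.05$, the OLC method exists for every $n$.

The lower bound is as follows.

**Proposition 2.** Let $0<\alpha<1/2$. There is a constant $C$, depending only on $\alpha$, such that whenever the OLC method exists, every LCC estimator satisfies
$$L(p)\ \ge\ L_{\rm OLC}(p)-\frac{C(1+v)^C}{n}\,e^{-\Theta_n(p)}\qquad\text{for all }0\le p\le1 .$$

The bound can be integrated against any weighting of $p$. For weights supported in a fixed closed subinterval of $(0,1)$, the OLC method is therefore within $O(e^{-c\sqrt n})$ of the best LCC estimator for those weights.

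To improve on the OLC method we smooth its limits. Start with each lower limit about halfway between two consecutive Clopper–Pearson limits. Replace each limit by the mean of itself and the value that equality in (1) would produce from its left neighbour, and repeat this many times. Then keep the central limit and solve (1), with equality, outwards in both directions. For a bounded number of extreme outcomes, use the Clopper–Pearson limits. We call the result the *smoothed estimator*; the supplementary material defines it precisely.

**Proposition 3.** Let $0<\alpha<1/2$. There are constants $c,C>0$, depending only on $\alpha$, such that for every $n$ the smoothed estimator is an LCC estimator and
$$R_{\rm S}(p)\le Cn^{-1}e^{-cv}\qquad\text{for all }0\le p\le1 .$$

When $\alpha\le0.05$ and $n$ is large, the same bound is achieved by running the OLC recursion with a single conservative step in each tail.

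The next result shows that the exponent in Proposition 2 is exact.

**Proposition 4.** There is a set $\mathcal E\subset(0,1/2)$, with only finitely many points above any positive number, that has the following property. For each $\alpha\in(0,1/2)\setminus\mathcal E$ there are constants $C$ and $v_0$ such that, whenever the OLC method exists and $v\ge v_0$,
$$R_{\rm OLC}(p)\ \ge\ L_{\rm OLC}(p)-L_{\rm S}(p)\ \ge\ n^{-1}v^{-C}e^{-\Theta_n(p)} .$$

At these levels, then, the smoothed estimator is strictly shorter than the OLC method simultaneously at all $p$ with $np(1-p)\ge v_0$. Uniformly over those $p$,
$$\log\{nR_{\rm OLC}(p)\}=-\tfrac43z\sqrt n\,\arcsin\sqrt{\min(p,1-p)}+O(\log v). \tag{2}$$
This is consistent with the average optimality of the OLC method, as no gain is claimed when $v<v_0$.

## 4. Comparison with other methods

The Clopper–Pearson lower limit for $X=j\ge1$ solves $P(X\ge j\mid p)=\alpha$. The mid-$p$ limit solves $P(X>j\mid p)+\frac12P(X=j\mid p)=\alpha$.

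**Proposition 5.** For fixed $0<\alpha<1/2$ and $0<p<1$, as $n\to\infty$,
$$R_{\rm CP}(p)=\frac1n+O(n^{-3/2}),\qquad R_{\text{mid-}p}(p)=\frac{z}{6n^{3/2}\sqrt{p(1-p)}}+O(n^{-2}).$$

Thulin (2014) found the same $1/n$ excess for the Clopper–Pearson method relative to the Jeffreys, Wilson and Agresti–Coull methods. Here the comparison is with the whole LCC class. For fixed $0<p<1$, the four methods rank as follows.

| Method | Regret |
|---|---|
| Clopper–Pearson | order $n^{-1}$ |
| Mid-$p$ | order $n^{-3/2}$ |
| OLC (when it exists) | at most $e^{-\Theta_n(p)+O(\log n)}$, and equal to this for $\alpha\notin\mathcal E$ |
| Smoothed | $O(e^{-cn})$ |

## 5. Allowing tied limits

One might allow ties in Definition 1 and average the coverage between consecutive *distinct* limits. The lower bound then fails.

Fix $0<p_0<1$ and let $\epsilon=\frac12\alpha\min(p_0,1-p_0)$. Put $l_j=p_0$ if $j\ge n(p_0-\epsilon)$, and $l_j=0$ otherwise. Put $u_j=p_0$ if $j\le n(p_0+\epsilon)$, and $u_j=1$ otherwise. The lower limits leave only one range to check, $(0,p_0]$. By the law of large numbers, the average non-coverage there tends to $\epsilon/p_0\le\alpha/2$. The upper limits behave in the same way, so the relaxed criterion holds for large $n$.

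However, $L(p_0)\le P(|X/n-p_0|>\epsilon\mid p_0)$, which is exponentially small. With strictly ordered limits, $L_{\min}(p_0)$ has order $n^{-1/2}$ by Proposition 5. It is the strict ordering that prevents an estimator from favouring a chosen value of $p$.

## 6. Concluding comments

When $np(1-p)$ is large, the uniform weighting used to derive the OLC method is almost irrelevant. No other weighting can lead to an appreciably shorter locally correct interval there, and (2) measures what remains to be gained.

The results have some limitations.

- Apart from the exponent $\Theta_n(p)$, the constants in Propositions 2–4 are not explicit, so we make no numerical claim for small samples.
- For $\alpha>0.05$, Propositions 2 and 4 assume that the OLC method exists.
- We have not located $\mathcal E$, so Proposition 4 does not certify any particular level. The set may well be non-empty: the published table for 99% intervals shows far less alternation than the table for 95% intervals. Propositions 2 and 3 have no exceptional levels.
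- We have not determined the best rate possible in Proposition 3.

---

# Supplementary material

For $0\le j\le n-1$, let $P_j(t)=P(X>j\mid p=t)$ and define $t_j$ by $P_j(t_j)=\alpha$. Put $t_{-1}=0$ and $t_n=1$. The $t_j$ increase strictly, and the Clopper–Pearson lower limits are $t_{j-1}$. We say that lower limits *interlace* if $t_{j-1}\le l_j<t_j$ for all $j$.

As $P_j$ is strictly increasing, (1) forces $l_j<t_j$, and equality in (1) also forces $l_{j+1}>t_j$. Hence the OLC limits interlace whenever they exist.

## Proof of Proposition 1

It is enough to show that
$$W=\int_{t_{j-1}}^{t_{j+1}}\{P_j(t)-\alpha\}\,dt>0\qquad\text{for each }0\le j\le n-1. \tag{A.1}$$
For then any $l_j\in[t_{j-1},t_j)$ has a unique successor $l_{j+1}\in(t_j,t_{j+1})$ giving equality in (1).

*Case 1: $j=0$.* We have $P_0(t_1)\ge\sqrt\alpha$, because $P_1\le P_0^2$ if $n\ge2$ and $t_1=1$ if $n=1$. As $P_0$ is concave, its average over $[0,t_1]$ is at least $\sqrt\alpha/2>\alpha$.

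For $j\ge1$, let $f=P_j'$, which is proportional to $t^j(1-t)^{n-1-j}$. The function
$$G(t)=\{(n+1)t-j-1\}\{P_j(t)-\alpha\}+t(1-t)f(t)$$
has derivative $(n+1)(P_j-\alpha)$. Since $P_{j-1}-P_j=(1-t)f/(n-j)$, we have
$$\beta_-:=\alpha-P_j(t_{j-1})=\frac{(1-t_{j-1})f(t_{j-1})}{n-j},\qquad G(t_{j-1})=(j+1)(n-j)\frac{\beta_-^2}{f(t_{j-1})}.$$

*Case 2: $j=n-1\ge1$.* Here $G(1)=1-\alpha$, while
$$G(t_{j-1})\le\max_t\,n^2(1-t)^2t^{n-1}=\frac{4n^2}{n^2-1}\Big(\frac{n-1}{n+1}\Big)^n\le\frac{16}{3e^2}<1-\alpha .$$

*Case 3: $1\le j\le n-2$.* Put $\beta_+=P_j(t_{j+1})-\alpha$. From $P_j-P_{j+1}=tf/(j+1)$ we obtain $G(t_{j+1})=(j+1)(n-j)\beta_+^2/f(t_{j+1})$. Therefore
$$W=\frac{(j+1)(n-j)}{n+1}\,D,\qquad D=\frac{\beta_+^2}{f(t_{j+1})}-\frac{\beta_-^2}{f(t_{j-1})}.$$
Suppose $f$ is strictly increasing on $[t_{j-1},t_{j+1}]$. Changing variable to $P_j(t)-\alpha$ in (A.1) gives $W>D/2$, that is,
$$W>\tfrac12\{(j+1)^{-1}+(n-j)^{-1}\}\,W .$$
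The factor multiplying $W$ is below 1, so $W>0$.

It remains to check that $t_{j+1}$ does not exceed the mode $t=j/(n-1)$, or equivalently that $P_{j+1}(t)\ge\alpha$. Hoeffding (1956, Theorem 4) shows that if $Y$ is a sum of $n$ independent Bernoulli variables with $EY=nt$, then $P(Y>b)\le P(X>b\mid p=t)$ for integers $b\ge nt$. Here $nt=j+t\le j+1$.

Take $j-1$ certain successes, $r=\min(4,n-j+1)$ trials with success probability $(1+t)/r$, and certain failures for the rest. Then $P_{j+1}(t)\ge P\{\text{bin}(r,(1+t)/r)\ge3\}$. If $r=4$ this is at least $13/256>0.05$. If $r=3$, then $t\ge1/2$ and it is at least $1/8$. $\diamond$

## Preparatory lemmas

From now on $n\ge2$; the case $n=1$ is absorbed in the constants. Put
$$M=n-1,\qquad F_j(x)=P_j(x/M),\qquad q_j=Mt_j,\qquad j_*=\min(j,M-j),\qquad \sigma_\kappa=\{\kappa(1-\kappa/M)\}^{1/2}.$$
We describe lower limits by the numbers
$$d_j=q_j-Ml_j ,$$
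which are positive for locally correct limits.

In Lemmas A1–A3, $\alpha$ ranges over a compact interval $J\subset(0,1)$, so $z=-\Phi^{-1}(\alpha)$ may have either sign. Positive constants $c,C$, and the constants in $O(\cdot)$, may change from line to line. They depend only on $J$, or later on $\alpha$.

**Lemma A1.** There are $\delta\in(0,1)$ and a connected complex neighbourhood $U$ of $J$ with the following property. For each integer $k$ with $k_*$ sufficiently large, there are functions $q_\kappa$, $\Delta_\kappa=q_{\kappa+1}-q_\kappa$ and $S_\kappa(d)$, holomorphic for $|\kappa-k|<\delta k_*$, $|d|<3$ and $\alpha\in U$, and real for real arguments, such that:

(i) $q_\kappa$ extends $q_j$, with $q_\kappa=\kappa-z\sigma_\kappa+O(1)$ and $\Delta_\kappa=1+O(k_*^{-1/2})$.

(ii) The following expansion holds and may be differentiated twice in $d$:
$$S_\kappa(d)=\Delta_\kappa-d+\frac{z}{3\sigma_\kappa}d^2+O(k_*^{-1}). \tag{A.2}$$

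(iii) Let $j$ be an integer in the disc, let $\alpha\in J$, and suppose $0<d_j<3$ and $l_{j+1}>l_j$. Then the $j$th inequality in (1) is equivalent to $d_{j+1}\ge S_j(d_j)$, and equality corresponds to equality.

**Proof.** We work on the larger disc $|\kappa-k|<4\delta k_*$. Let $F_\kappa$ be the integral from 0 of the function $f_\kappa(x)\propto x^\kappa(1-x/M)^{M-\kappa}$, normalised so that $F_\kappa(M)=1$. This extends $F_j$.

Write $\sigma=\sigma_\kappa$, $a=\sigma/\kappa$ and $b=\sigma/(M-\kappa)$. Then $|\sigma|^2\asymp k_*$, and $a$ and $b$ have modulus $O(k_*^{-1/2})$ and argument $O(\delta)$. Since $\sigma(a+b)=1$, the substitution $x=\kappa+\sigma y$ turns the integrand into a constant multiple of
$$g(y)=(1+ay)^\kappa(1-by)^{M-\kappa}=\exp\Big\{-\int_0^y\frac{t\,dt}{(1+at)(1-bt)}\Big\}.$$

Integrate along the segments from $y=0$ to $-1/a$ and from $y=0$ to $1/b$. On each segment, one factor in the denominator lies in $(0,1]$. The other has argument $O(\delta)$ and modulus at most $1+|t|$. For small $\delta$, on both segments,
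$$|g(y)|\le\exp\Big\{-\frac12\int_0^{|y|}\frac{s\,ds}{1+s}\Big\}=(1+|y|)^{1/2}e^{-|y|/2}.$$
Also $g(y)=e^{-y^2/2}\{1+O(|y|^3k_*^{-1/2})\}$ for $|y|\le k_*^{1/6}$. Hence the integrals of $g$ over $[-1/a,0]$ and $[0,1/b]$ both equal $(\pi/2)^{1/2}+O(k_*^{-1/2})$. The normalisation is thus legitimate, and
$$F_\kappa(\kappa+\sigma y)=\Phi(y)+O(k_*^{-1/2})$$
uniformly for bounded complex $y$.

For a thin neighbourhood $U$, Rouché's theorem gives a locally unique, holomorphic solution $q_\kappa=\kappa+\sigma\zeta$ of $F_\kappa(q_\kappa)=\alpha$, with $\zeta=-z+O(k_*^{-1/2})$. Cauchy's estimate applied to $q_\kappa-\kappa=O(k_*^{1/2})$ completes (i).

For $|u|\le10$, the formula for $g$ gives
$$\frac{f_\kappa(q_\kappa+u)}{f_\kappa(q_\kappa)}=\frac{g(\zeta+u/\sigma)}{g(\zeta)}=1+\frac{zu}{\sigma}+O(k_*^{-1}). \tag{A.3}$$
Integrating twice,
$$\int_{q_\kappa}^{q_\kappa+u}(F_\kappa-\alpha)\,dx=\tfrac12f_\kappa(q_\kappa)\chi(u)^2,\qquad \chi(u)=u\Big\{1+\frac{zu}{6\sigma}+O(k_*^{-1})\Big\},$$
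where $\chi$ is holomorphic and close to the identity. So $\tau_\kappa(d)=\chi^{-1}\{-\chi(-d)\}$ is holomorphic for $|d|<4$, and equals $d-zd^2/(3\sigma)+O(k_*^{-1})$. Put $S_\kappa=\Delta_\kappa-\tau_\kappa$. Cauchy's estimate in $d$ gives (ii).

Finally, a primitive of $F_j-\alpha$ is strictly convex and takes equal values at $q_j-d_j$ and $q_j+\tau_j(d_j)$. So (1) holds exactly when $Ml_{j+1}\le q_j+\tau_j(d_j)$, which is (iii). $\diamond$

The next lemma produces smooth approximate solutions of recursions with slope near $-1$.

**Lemma A2.** Let $\Psi_\kappa(d)$ be holomorphic for $|\kappa-k|<\rho$ and $|d-\frac12|<\frac12$, with
$$|\Psi_\kappa(\tfrac12)-\tfrac12|\le\epsilon\le\tfrac14,\qquad |\Psi_\kappa'(d)+1|\le\tfrac12 .$$
Put $h_0=\frac12$ and define
$$e_r(\kappa)=\Psi_\kappa\{h_r(\kappa-1)\}-h_r(\kappa),\qquad h_{r+1}=h_r+\tfrac12e_r .$$
On the disc $D_r=\{|\kappa-k|<\rho-3r\}$, the functions $h_r$ and $e_r$ are holomorphic, $|h_r-\frac12|\le\epsilon$, and $|e_r|\le2^{-r}\epsilon$.

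**Proof.** The case $r=0$ is given. If the claims hold up to $r$, summing the increments gives $|h_{r+1}-\frac12|\le\epsilon$ on $D_r$. For $\kappa\in D_{r+1}$,
$$e_{r+1}(\kappa)=\tfrac12\{e_r(\kappa)-e_r(\kappa-1)\}+\tfrac12(1+\bar\Psi')\,e_r(\kappa-1),$$
where $\bar\Psi'$ is the average of $\Psi_\kappa'$ along the segment from $h_r(\kappa-1)$ to $h_{r+1}(\kappa-1)$. Each point of $[\kappa-1,\kappa]$ is the centre of a disc of radius 2 within $D_r$. By Cauchy's estimate, the first term has modulus at most $2^{-r}\epsilon/4$. By hypothesis, so has the second. $\diamond$

**Lemma A3.** There is a constant $K$ such that, for $M\ge2K$, there are numbers $\Lambda_j$ $(K\le j\le M-K)$, holomorphic in $\alpha\in U$ and real on $J$, with these properties.

(i) $\Lambda_{j+1}=S_j(\Lambda_j)$ and $\Lambda_j=\frac12+O(j_*^{-1/2})$.

(ii) If $k_*\ge2K$, there is a holomorphic function $h=\frac12+O(k_*^{-1/2})$ on $|\kappa-k|<\delta k_*/2$, real for real arguments, such that $\Lambda_j=h(j)+O(e^{-ck_*})$ at the integers in that disc.

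(iii) For fixed $j$, $\Lambda_j$ converges as $M\to\infty$ to a holomorphic function $\Lambda_j^\infty$ of $\alpha\in U$.

**Proof.** Apply Lemma A2 with $\Psi_\kappa=S_{\kappa-1}$, $\rho=\delta k_*-1$ and $\epsilon=O(k_*^{-1/2})$. At an integer $j$, the value $h_r(j)$ is computed from $S_{j-1},\dots,S_{j-r}$ alone, so it does not depend on the centre $k$.

Put $r_k=\lfloor\delta k_*/8\rfloor$ and $\lambda_k=h_{r_k}(k)$. Since $|r_{k+1}-r_k|\le1$,
$$\lambda_{k+1}-S_k(\lambda_k)=O(e^{-ck_*}).$$
Set $\Lambda_j=\lambda_j$ at $j=\lfloor M/2\rfloor$, and solve $\Lambda_{j+1}=S_j(\Lambda_j)$ outwards. By (A.2), both $S_j$ and its inverse are holomorphic on $|d-\frac12|\le\frac14$, with Lipschitz constant $1+O(j_*^{-1/2})$. Accumulating the errors gives
$$|\Lambda_j-\lambda_j|\le C\sum_{i\ge j_*}e^{-ci+C\sqrt i}=O(e^{-cj_*}).$$
For large $K$ this keeps the iterates in that disc, and (i) follows.

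For (ii), take $h=h_{r_k}$. Lemma A2, centred at $j$, shows that $h_{r_k}(j)-\lambda_j=O(2^{-\min(r_j,r_k)})$.

For (iii), fix $\alpha\in J$ and $j\le i\le M/2$. Solving backwards from $\lambda_i$ gives a value at index $j$ within $O(e^{-ci})$ of $\Lambda_j$, uniformly in $M$. For fixed $i$, that value is obtained by a fixed number of applications of the maps $S_{i'}$ $(i'<i)$ and their inverses.

As $M\to\infty$, each $F_{i'}$ converges locally uniformly to the gamma distribution function with shape $i'+1$. The maps therefore converge for real $d\in(0,3)$, locally uniformly because they are uniformly Lipschitz. Their inverses converge too, as their slopes are bounded away from zero. Hence $\Lambda_j$ converges for each $\alpha\in J$. It is uniformly bounded on $U$, so Vitali's theorem gives (iii) when $J$ is non-degenerate, which we may assume. $\diamond$

## Proofs of Propositions 2 and 3

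Fix $\alpha<1/2$ in $J$, so that $z>0$. We increase $K$ when necessary, which does not alter the $\Lambda_j$. By (A.2), if $j_*\ge K-2$ then $S_j$ is decreasing on $[0,2]$ and
$$S_j(2)<0<S_j(0)<2,\qquad S_j''\asymp j_*^{-1/2}\ \text{ on }[0,2]. \tag{A.4}$$

Write $w_j=P(X=j\mid p)$. Let $V(p)$ be the infimum of $\sum w_jd_j$ over locally correct lower limits, and put $r(p)=\sum w_jd_j-V(p)$. Lower and upper limits can be chosen separately. Hence an estimator with $u_j=1-l_{n-j}$ has regret
$$R(p)=\{r(p)+r(1-p)\}/M . \tag{A.5}$$

The gaps $q_j-q_{j-1}$ are bounded uniformly in $j$ and $n$. This follows from Lemma A1(i), which also shows that $q_K$ and $M-q_{M-K}$ are bounded. Interlacing limits thus have $0<d_j\le C$, and so $r(p)\le C$. This gives the bounds in both propositions when $v$ is bounded.

**The smoothed estimator.** Put $d_j=\Lambda_j$ for $K\le j\le M-K$. Use the Clopper–Pearson lower limit for all other $j$, and put $u_j=1-l_{n-j}$. These limits interlace, by Lemmas A1(i) and A3(i), so they increase strictly. We check the $j$th inequality in (1).

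- If $l_{j+1}$ is a Clopper–Pearson limit, the integrand is at most $\alpha$.
- If $K\le j<M-K$, equality holds.
- If $j=K-1$, then $d_j=\Delta_{K-2}$ and $S_j(d_j)=O(K^{-1/2})<\Lambda_K$.

So this is an LCC estimator. Its intervals are non-empty because $l_j<j/n$ for $j\ge1$. That is standard for Clopper–Pearson limits, and for the others it follows from $q_j=j-z\sigma_j+O(1)<j-1$.

**Multipliers.** Now let $v$ be large and put $k=\lfloor Mp\rfloor$, so that $k_*\asymp v$. For a small constant $\eta>0$, let $I$ be the set of integers $j$ with $|j-k|\le\eta k_*$. Let $I'$ be $I$ without its largest member, and put $s_j=-S_j'(\Lambda_j)$. By Bernstein's inequality, the outcomes outside $I$ or within one step of its ends have total probability $O(e^{-cv})$.

**Lemma A4.** There are numbers $\mu_j\in[w_j/4,\,w_j]$ such that, whenever $|y_j|\le2$ for $j\in I$,
$$\sum_{j\in I}w_jy_j=\sum_{j\in I'}\mu_j(y_{j+1}+s_jy_j)+O(e^{-cv}). \tag{A.6}$$

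**Proof.** With $h$ as in Lemma A3(ii), put
$$s(\kappa)=-S_\kappa'\{h(\kappa)\},\qquad \omega(\kappa)=\frac{\kappa(1-p)}{(n+1-\kappa)p}.$$
On $|\kappa-k|<4\eta k_*$ these functions are holomorphic, with $s=1+O(v^{-1/2})$ and $\omega=1+O(\eta+v^{-1})$. At integers, $s(j)=s_j+O(e^{-cv})$ and $\omega(j)=w_{j-1}/w_j$.

For small $\eta$, Lemma A2 applies to $\Psi_\kappa(d)=\{1-\omega(\kappa)d\}/s(\kappa)$ with $\epsilon=1/4$. After $\lfloor\eta k_*/2\rfloor$ steps it gives a function $m$, with values in $[\frac14,\frac34]$ on $I$, such that
$$s(j)m(j)+\omega(j)m(j-1)=1+O(e^{-cv}).$$
Put $\mu_j=w_jm(j)$. Then $\mu_{j-1}+s_j\mu_j=w_j\{1+O(e^{-cv})\}$. Collecting the coefficient of each $y_j$ gives (A.6), as the end terms are $O(e^{-cv})$. $\diamond$

**The minimum length.** Take any locally correct lower limits and put $\tilde d_j=\min(d_j,2)$. We claim that $\tilde d_{j+1}\ge S_j(\tilde d_j)$ for $j\in I'$. If $d_j\ge2$, this holds because $S_j(2)<0$. If $d_j<2$, it follows from Lemma A1(iii) and $S_j(d_j)<2$.

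Put $y_j=\tilde d_j-\Lambda_j$. Convexity of $S_j$ gives $y_{j+1}+s_jy_j\ge0$. Since every $d_j$ is positive, (A.6) yields
$$\sum_{j=0}^nw_jd_j\ \ge\ \sum_{j\in I}w_j\Lambda_j-O(e^{-cv}).$$
For the smoothed estimator, $\sum_jw_jd_j=\sum_{I}w_j\Lambda_j+O(e^{-cv})$. Hence
$$V(p)=\sum_{j\in I}w_j\Lambda_j+O(e^{-cv}), \tag{A.7}$$
and the smoothed estimator has $r(p)=O(e^{-cv})$. With (A.5), this proves Proposition 3.

**The OLC limits.** Suppose the OLC method exists. Denote its values of $d_j$ by $d_j^*$, and from now on put $y_j=d_j^*-\Lambda_j$. For $K\le j<M-K$ we have $0<d_j^*<2$ and $d_{j+1}^*=S_j(d_j^*)$. By Taylor's theorem, $y_{j+1}+s_jy_j=\frac12S_j''(\xi_j)y_j^2$ for some $\xi_j\in(0,2)$. Thus (A.6) and (A.7) give
$$r_{\rm OLC}(p)=\tfrac12\sum_{j\in I'}\mu_jS_j''(\xi_j)\,y_j^2+O(e^{-cv}), \tag{A.8}$$
in which $\mu_jS_j''(\xi_j)\asymp w_jv^{-1/2}$.

We next find the size of $y_j$. Averaging $S_j'$ between $\Lambda_j$ and $d_j^*$, and using (A.2), gives $y_{j+1}=-\bar s_jy_j$, where
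$$\bar s_j=1-\frac{z}{3\sigma_j}(1+y_j)+O(j_*^{-1}). \tag{A.9}$$
As $y_j>-\Lambda_j\ge-2/3$, for large $K$ we have $\frac12\le\bar s_j\le1-z/(10\sigma_j)$. So $|y_j|$ is non-increasing. Since $\sigma_j\le\sqrt j$, also $|y_j|\le Ce^{-c\sqrt j}$, and therefore $\sum_j|y_j|/\sigma_j=O(1)$.

For $j\le M/2$,
$$\sum_{i=K}^{j-1}\sigma_i^{-1}=2\sqrt M\arcsin\sqrt{j/M}+O(1).$$
Define $\theta(t)=\frac43z\sqrt M\arcsin\sqrt{\min(t,M-t)/M}$. Taking logarithms in (A.9) and summing gives
$$y_j^2=y_K^2\exp\{-\theta(j)+O(\log j)\},\qquad K\le j\le M/2. \tag{A.10}$$
For $j>M/2$ we have $|y_j|\le|y_{M-j}|$. Hence $y_j^2\le v^Ce^{-\theta(j)}$ throughout $I$.

On the range spanned by $I$, the function $\theta$ has Lipschitz constant $O(v^{-1/2})$, and $\theta(k)=\Theta_n(p)+O(1)$. The binomial moment generating function shows that $E\exp(C|X-k|/\sqrt v)=O(1)$. So (A.8) gives
$$r_{\rm OLC}(p)\le v^Ce^{-\Theta_n(p)}+O(e^{-cv}).$$
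The last term can be absorbed, because $\Theta_n(p)\asymp\sqrt v$. As $\Theta_n(1-p)=\Theta_n(p)$, Proposition 2 follows from (A.5). $\diamond$

*A single conservative step.* Let $\alpha\le0.05$ and let $n$ be large. Since $y_{K+1}=-\bar s_Ky_K$, one of $i=K,K+1$ has $d_i^*\le\Lambda_i$. Keep the OLC limits for $j<i$ and put $d_i=\Lambda_i$, which preserves (1). Then resume the OLC recursion. It reproduces $\Lambda_j$ up to $j=M-K$, and by (A.1) it continues to $j=n$ with interlacing limits. By (A.7), these limits also satisfy the bound in Proposition 3.

## Proof of Proposition 4

By (A.10), we need $y_K$ to stay away from zero. We show that its limit as $M\to\infty$ is an analytic function of $\alpha$. We then show that this function is non-zero at $\alpha=0.99$, where the alternation grows instead of decaying.

Let $\Gamma_j$ have the gamma distribution with shape $j+1$ and unit scale. Denote its distribution function by $F_j^\infty$ and its $\alpha$-quantile by $q_j^\infty$. For $x\ge0$ put
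$$H_j(x)=E\big[(\Gamma_j-x)(\alpha-1\{\Gamma_j<x\})\big].$$
Then $H_j'=F_j^\infty-\alpha$ and $H_j(0)=\alpha(j+1)$. So $H_j$ is strictly convex, has its minimum at $q_j^\infty$, and tends to infinity with $x$. Comparing derivatives and values at 0 gives
$$H_{j+1}-H_j=\alpha-F_{j+1}^\infty. \tag{A.11}$$

Put $x_0=0$. Let $x_{j+1}$ be the other solution of $H_j(x)=H_j(x_j)$, taking $x_{j+1}=x_j$ if $x_j=q_j^\infty$. This is the Poisson form of the OLC recursion, but we do not require it to be increasing.

**Lemma A5.** Each $x_j$ is well defined and real-analytic in $\alpha\in(0,1)$. If $\alpha=0.99$, then $H_j(x_j)\ge0.8+j/6$ for every $j$.

**Proof.** Write $B_j=H_j(x_j)=H_j(x_{j+1})$. Then $B_0=\alpha$ and $x_1>0$, and (A.11) gives
$$B_{j+1}=B_j+\alpha-F_{j+1}^\infty(x_{j+1}). \tag{A.12}$$
By induction, $B_j<H_j(0)$ for $j\ge1$, so $x_{j+1}$ exists and is positive.

The function $\chi_j(x)=\operatorname{sgn}(x-q_j^\infty)\{H_j(x)-H_j(q_j^\infty)\}^{1/2}$ is analytic in $(x,\alpha)$ for $x>0$, with positive derivative in $x$. Also $\chi_0(0)$ is analytic in $\alpha$. Since $\chi_j(x_{j+1})=-\chi_j(x_j)$, analyticity follows from the implicit function theorem.

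Now let $\alpha=0.99$. We have $B_0=0.99$ and $B_1\ge0.98$. Suppose the stated bound holds at $j-1$ and $j$. Then $B_j>\frac12\sqrt{j+1}$. On the other hand, if $j+1\le x\le q_j^\infty$, the Cauchy–Schwarz inequality gives
$$H_j(x)=(j+1-x)\{\alpha-F_j^\infty(x)\}-\operatorname{cov}(\Gamma_j,1\{\Gamma_j<x\})\le\tfrac12\sqrt{j+1}.$$
The smaller of $x_j$ and $x_{j+1}$ is at most $q_j^\infty$, so it must lie below the mean $j+1$.

A variable with a log-concave density falls below its mean with probability at most $1-1/e$ (Lovász and Vempala, 2007, Lemma 5.4). Using (A.12) twice, together with $F_{j+1}^\infty\le F_j^\infty$, we obtain
$$B_{j+1}-B_{j-1}\ge2\alpha-F_j^\infty(x_j)-F_j^\infty(x_{j+1})\ge1.98-(2-1/e)>\tfrac13 .$$
This completes the induction. $\diamond$

Fix $0<\epsilon<1/2$ and take $J=[\epsilon,0.99]$. Let $K_1$ be a value of $K$ for which Lemma A3 holds on $J$. Take it large enough that $\Delta_{j-1}<2$, $0<\Lambda_j<1$, and $S_j'\le-\frac12$ on $[0,2]$, whenever $j_*\ge K_1$. By Lemmas A3(iii) and A5, the function
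$$A(\alpha)=q_{K_1}^\infty-x_{K_1}-\Lambda_{K_1}^\infty$$
is real-analytic on a neighbourhood of $J$.

Suppose $A(0.99)=0$. Letting $M\to\infty$ in Lemma A3(i) shows that the numbers $q_j^\infty-\Lambda_j^\infty$ obey the same recursion as the $x_j$. The two sequences would then agree for all $j\ge K_1$. This gives $x_j=j+O(\sqrt j)$, and so $H_j(x_j)\le E|\Gamma_j-x_j|=O(\sqrt j)$, contradicting Lemma A5. Hence $A$ is not identically zero, and it has finitely many zeros in $J$.

Let $\alpha\in[\epsilon,1/2)$ satisfy $A(\alpha)\ne0$, and let $M\to\infty$ through values at which the OLC method exists. For each fixed $j$, the rescaled OLC limit $Ml_j$ tends to $x_j$. Indeed, suppose this holds at $j$. By interlacing, $x_j\le q_j^\infty$, and $Ml_{j+1}$ is bounded. Any limit point of $Ml_{j+1}$ is at least $q_j^\infty$ and solves $H_j(x)=H_j(x_j)$, so it equals $x_{j+1}$.

Thus $y_{K_1}\to A(\alpha)$. For the possibly larger $K$ used in (A.10), we have $|y_K|\ge2^{-(K-K_1)}|y_{K_1}|$. So $|y_K|\ge c$ for all large $M$ at which the OLC method exists.

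Now let $p\le1/2$ and let $v$ be large, so that $M$ is large too. Then $k\le M/2$, and $w_k\ge cv^{-1/2}$ by Stirling's formula. Keeping only the term $j=k$ in (A.8) and using (A.10) gives
$$r_{\rm OLC}(p)\ge v^{-C}e^{-\Theta_n(p)}-O(e^{-cv}).$$
Both terms in (A.5) are non-negative, and (A.5) is symmetric in $p$ and $1-p$. So, after increasing $C$, there is a $v_0$ such that
$$R_{\rm OLC}(p)\ge n^{-1}v^{-C}e^{-\Theta_n(p)}\qquad\text{whenever }v\ge v_0 . \tag{A.13}$$

Define $\mathcal E$ to be the set of $\alpha\in(0,1/2)$ for which (A.13) holds with no choice of $C$ and $v_0$. We have shown that $\mathcal E\cap[\epsilon,1/2)$ is finite for every $\epsilon$. Finally, $L_{\rm OLC}-L_{\rm S}=R_{\rm OLC}-R_{\rm S}$. Subtracting the bound in Proposition 3, and increasing $C$ and $v_0$, completes the proof. $\diamond$

## Proof of Proposition 5

Let $j\in I$. Lemma A3(ii) and Cauchy's estimate give $\Lambda_j-\Lambda_{j-1}=O(v^{-1})$. Substituting this in $\Lambda_j=S_{j-1}(\Lambda_{j-1})$ and using (A.2),
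$$\Lambda_j=\tfrac12\Delta_{j-1}+\frac{z}{24\sigma_j}+O(v^{-1}).$$

The Clopper–Pearson limits have $d_j=\Delta_{j-1}$, so $d_j-\Lambda_j=\frac12+O(v^{-1/2})$.

The mid-$p$ limits interlace, and satisfy $F_{j-1}(x)+F_j(x)=2\alpha$ at $x=q_j-d_j$. The holomorphic function $f_\kappa(q_\kappa)$ in the proof of Lemma A1 has modulus of order $v^{-1/2}$. By Cauchy's estimate, $f_{j-1}(q_{j-1})/f_j(q_j)=1+O(v^{-1})$. Integrating (A.3) therefore gives
$$\Delta_{j-1}-2d_j+\frac{z}{2\sigma_j}\{(\Delta_{j-1}-d_j)^2+d_j^2\}=O(v^{-1}).$$
Hence $d_j=\frac12\Delta_{j-1}+z/(8\sigma_j)+O(v^{-1})$, and $d_j-\Lambda_j=z/(12\sigma_j)+O(v^{-1})$.

Lastly, $\sum_{j\in I}w_j/\sigma_j=v^{-1/2}+O(v^{-1})$. Both formulae now follow from (A.5) and (A.7). $\diamond$
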